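# Partitioned Sampling of Public Opinions from One Simulated Genealogy

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned sampling improves an opinion poll by grouping people who tend to agree and sampling each group separately. In the voter model with innate opinions, Huang, Li and Chen compute the groups from all pairwise opinion similarities. These depend on every person's inward probability, which is hard to learn and may change with the topic. We ask whether a good partition can be chosen without this information. We simulate coalescing random walks once, list the population in the order of the resulting genealogy, and cut the list into $r$ equal blocks. We prove that on every directed network, for every choice of inward probabilities, the standard error of this poll is at most a constant times the average of the optimal standard errors for sample sizes $1,\dots,r$. The optimal polls know the inward probabilities and may use any partition that oversamples nobody. The constant depends only on a memory factor of the model, which is at most 2 when all people have the same parameters. We also show that the average is the best possible bound for designs that do not know the inward probabilities, and that the memory factor cannot be removed.

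## 1 Introduction

A poll needs fewer interviews if the population can be divided into groups whose members mostly agree. Huang, Li, and Chen (2017) turned this observation into the Optimal Partitioned Sampling (OPS) problem. They also introduced the Voter model with Innate Opinions (VIO), in which a person sometimes copies a neighbor and sometimes, with her *inward probability*, returns to her innate opinion. Their method learns the inward probabilities, computes all $n^2$ opinion similarities, and runs a graph partitioning algorithm.

The inputs of this method are not equally accessible. A pollster can see who follows whom and how often people post. Inward probabilities are hidden. In the experiments of Huang, Li, and Chen, they are fitted topic by topic on small subgraphs, and then drawn at random for the full network. They matter a great deal, since they decide both how far agreement extends and where it breaks. Without them, the only guarantee we know of is that a balanced partition is no worse than naive sampling.

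This suggests a question: *is there one partition, depending only on the network, that is good for all inward probabilities at once?* We call this the *Universal Partitioned Sampling (UPS)* problem (Section 2).

We answer it with a simple algorithm (Section 3). Run the coalescing random walks of the ordinary voter model, ignoring innate opinions. Let every walker carry a list of people, and concatenate lists when walkers meet. Finally, cut the list into $r$ blocks and interview one person per block. If $\mathrm{OPT}(k)$ is the best standard error of a partition that samples everybody at rate at most $k/n$, then this poll has standard error

$$O\Big(\frac{\mathrm{OPT}(1)+\dots+\mathrm{OPT}(r)}{r}\Big)$$

whenever the memory factor of the model is bounded. One list serves every topic and every sample size.

The simulated genealogy is independent of the one that produces the real opinions, so people who meet in the simulation may have met by luck. We control this by bounding the overlap between two independent genealogies (Section 4). We then show that no universal design has a better guarantee of this form (Section 5).

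Our contributions are thus (a) a partitioning algorithm that uses neither inward probabilities nor similarities, (b) a guarantee for it on all weighted directed networks with arbitrary updating rates, and (c) matching lower bounds. The results are theoretical, and we have not optimized the constants.

**Related Work.** Optimal sampling under a *known* correlation structure is a classical subject (Cochran 1946; Mukerjee and Sengupta 1989). Disagreement probabilities form a metric, so OPS is an instance of metric min-sum clustering (Bartal, Charikar, and Raz 2001; Karthik C. S. et al. 2026). Algorithms for that problem need access to the distances. For voter models, the distances can be computed once all parameters are given (Huang, Li, and Chen 2017; Vendeville, Zhou, and Guedj 2024).

Sampling along a linear order is standard in spatial surveys and numerical integration (Stevens and Olsen 2004; He and Owen 2016). Universal tours give one order that is good for all subsets of a known metric space (Platzman and Bartholdi 1989; Jia et al. 2005). In our problem the metric itself is unknown. Traversals of spanning trees have been used to predict node labels (Herbster, Lever, and Pontil 2008; Cesa-Bianchi et al. 2013). Those guarantees are in terms of the edges whose endpoints disagree, and do not compare with the best partition.

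We borrow several tools. The duality between voter models and coalescing walks goes back to Holley and Liggett (1975). Fogaras and Rácz (2005) simulate coalescing walks to index SimRank scores. Our Lemma 2 is a continuous-time form of the diagonal correction, or last-meeting decomposition, of SimRank (Kusumoto, Maehara, and Kawarabayashi 2014; Tian and Xiao 2016). The summation over scales is a chaining argument (Dudley 1967). The final bound has the shape of the Stechkin–Timan inverse theorem of approximation theory (DeVore and Lorentz 1993).

## 2 Formulating the UPS Problem

A *network* consists of a set $V$ of $n$ nodes, a stochastic matrix $W$ of normalized edge weights, and updating rates $\lambda_x>0$. Self-loops are allowed. A topic supplies inward probabilities $p_x\in(0,1]$ and i.i.d. Bernoulli$(\mu)$ innate opinions, with $0<\mu<1$. We write $s^2=\mu(1-\mu)$. In the VIO model, the clock of node $x$ ticks at rate $\lambda_x$. At a tick, $x$ resumes her innate opinion with probability $p_x$, and otherwise copies a node $y$ drawn with probability $W_{xy}$.

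We work with the dual description of the steady state. A *walker* at $x$ waits for a tick. It then dies at $x$ with probability $p_x$, and otherwise moves according to $W$. A dead walker has position $\dagger$. *Coalescing* walkers move independently until they meet, and then move and die together. Let $d(i,j)$ be the probability that coalescing walkers from $i$ and $j$ die at different nodes. The steady-state opinions of $i$ and $j$ differ with probability $2s^2d(i,j)$ (Huang, Li, and Chen 2017, Lemma 3 and Theorem 4).

A partition $\mathcal P$ divides $V$ into groups $G$ and assigns $r_G\ge1$ samples to each. The samples are drawn uniformly with replacement, and the group averages are weighted by $|G|/n$. The estimate is unbiased for the population average. The variance of one draw from $G$ is half the fraction of ordered pairs in $G$ that disagree. Hence the expected sample variance is

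$$\mathrm{SE}(\mathcal P)^2=\frac{s^2}{n^2}\sum_{G}\frac1{r_G}\sum_{i,j\in G}d(i,j). \tag{1}$$

We call $\mathrm{SE}$ the *standard error*. For a random partition, we also average (1) over the partition before taking the square root.

**Definition 1.** (Universal Partitioned Sampling) A *universal design* with sample size $r$ is a random partition with at most $r$ samples whose distribution depends only on $(W,\lambda)$ and $r$. The UPS problem is to find a universal design with small standard error for every $p$ and $\mu$.

We next need a benchmark. A universal design cannot know which small part of the network will be divided on a topic. We therefore compare it with partitions that know $p$ but do not oversample any part.

**Definition 2.** A partition is *$k$-proportional* if $r_G/|G|\le k/n$ for every group $G$. We write $\mathrm{OPT}(k)$ for the least standard error of a $k$-proportional partition.

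Such partitions use at most $k$ samples. They include naive sampling, proportional stratification, and all balanced partitions with one sample in each of at most $k$ groups. The function $\mathrm{OPT}(k)$ is nonincreasing, and naive sampling shows $\mathrm{OPT}(k)\le s/\sqrt k$. Corollary 2 will also compare with unrestricted OPS solutions.

Finally, two walkers can inherit the same opinion without meeting, by dying at the same node at different times. One number measures this effect. Let $Q_{yx}$ be the probability that a walker from $y$ dies at $x$, and let $\kappa_x=\lambda_xp_x$.

**Definition 3.** The *memory factor* is $\chi=1/(1-\theta)$, where

$$\theta=\max_{x\ne y}\frac{\kappa_xQ_{yx}+\kappa_yQ_{xy}}{\kappa_x+\kappa_y}.$$

Let $u(i,j)$ be the probability that one of the walkers from $i$ and $j$ dies before they meet. Thus $u(i,i)=0$.

**Lemma 1.** *The function $u$ is a metric, and $d\le u\le\chi d$. Moreover:*

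*(a) if $Q_{yx}\le q<1$ for all $y\ne x$, then $\chi\le1/(1-q)$;*

*(b) $\chi\le1+\max_x\kappa_x/\min_x\kappa_x$.*

Condition (a) says that nobody's opinion is almost always the innate opinion of one particular other person. By (b), equal rates and equal inward probabilities give $\chi\le2$ on every graph.

## 3 Solving the UPS Problem

Our algorithm uses walkers that never die. A *closed class* is a strongly connected component with no outgoing edge.

> **Algorithm 1: Genealogical Partitioning**
>
> **Require:** Network $(W,\lambda)$ and sample size $r\le n$.
>
> 1. Place a walker on each node $x$, carrying the list $(x)$.
> 2. Independently, let each walker at a node $x$ move at rate $\lambda_x$ according to $W$.
> 3. When a walker arrives at the node of another, merge them and append the arriving list to the resting list.
> 4. Stop when all walkers are in distinct closed classes. Concatenate the remaining lists in any order.
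> 5. Cut the list into $r$ consecutive blocks, each of size $\lfloor n/r\rfloor$ or $\lceil n/r\rceil$.
>
> **Output:** The blocks, with one sample each.

Every walker eventually enters a closed class, and two walkers in one class eventually meet. So the algorithm stops almost surely. We call the final list the *genealogical order*, and write $\mathrm{GEN}(r)$ for the standard error of the output.

**Theorem 1.** *For every network, every $p$ and $\mu$, and every $r\le n$,*

$$\mathrm{GEN}(r)\le\frac{240\sqrt\chi}{r}\sum_{k=1}^r\mathrm{OPT}(k).$$

*Proof (Sketch).* Choose about $r$ people at random and visit them in genealogical order. The variance of the poll is at most a constant times $s^2/r^2$ times the expected length of this tour in the metric $u$. Theorem 2 below bounds the length through any sequence of increasingly fine approximations to the chosen set. We take these from the optimal partitions for $k=1,2,4,\dots$. The full proof is in Appendix A.4. ∎

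For example, suppose that a topic splits the population into $K$ unanimous camps of comparable size. Then $\mathrm{OPT}(k)$ vanishes once $k$ exceeds a constant multiple of $K$, and Theorem 1 gives error $O(\sqrt{\chi K}/r)$. Naive sampling has error of order $1/\sqrt r$ when the camps disagree. The algorithm need not know $K$ or the camps.

Summing a power law shows that the algorithm attains every convergence rate slower than $1/r$ that the benchmark attains.

**Corollary 1.** *If $\mathrm{OPT}(k)\le Bk^{-\alpha}$ for all $k\le r$, where $0\le\alpha<1$, then*

$$\mathrm{GEN}(r)\le\frac{240\sqrt\chi}{1-\alpha}\,Br^{-\alpha}.$$

There is also a comparison with partitions that do oversample, including the optimal solution of OPS.

**Corollary 2.** *Suppose some partition with $k$ groups and one sample in each has expected variance $\eta s^2/k$. Then for every $r\le n$,*

$$\mathrm{GEN}(r)^2=O\Big(\chi\sqrt\eta+\frac kr\Big)\cdot\frac{s^2}{r}.$$

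When $r$ divides $n$, the output is balanced. It is then no worse than naive sampling for any fixed opinions, even if the model is wrong (Huang, Li, and Chen 2017, Theorem 3).

### 3.1 Dealing with Long Simulations and Stubborn Users

The last mergers can be slow on a directed network. A crude lower bound on the inward probabilities lets us omit them.

**Proposition 1.** *Let $0<\kappa\le\min_x\lambda_xp_x$ and $0<\varepsilon<1$. If Algorithm 1 is stopped at time $T_0=\kappa^{-1}\ln(n/\varepsilon)$ at the latest, then Theorem 1 holds with an additional term $3\sqrt\varepsilon/r$. The expected number of moves is at most $nT_0\max_x\lambda_x$.*

With unit rates and inward probabilities bounded below by a constant, this is $O(n\log(n/\varepsilon))$ moves. No pairwise quantity is ever stored.

Users who never adopt other opinions, such as some media accounts, can make $\chi$ large. They cause no loss if they are known in advance. Represent each of them as a node with $W_{xx}=1$. Then $d$ and $Q$ do not depend on $p_x$, so we may let $p_x\to0$ in Theorem 1. In the limit, pairs containing such a node drop out of the maximum in Definition 3.

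## 4 Genealogical Order and Opinion Distance

For $R\subseteq V$, let $\mathrm{tour}(R)$ be the sum of $u(a,b)$ over consecutive members $a,b$ of $R$ in the genealogical order. The order does not depend on $p$, but the metric $u$ does. We bound the tour by comparing walkers in a suitable Hilbert space.

Set $u(x,\dagger)=u(\dagger,x)=1$ for $x\in V$, and define

$$D(x)=2\lambda_x\Big(p_x+(1-p_x)\sum_yW_{xy}\,u(x,y)\Big).$$

For functions on $V\times[0,\infty)$, put

$$\langle g,h\rangle=\int_0^\infty\sum_{x\in V}D(x)\,g(x,t)\,h(x,t)\,dt.$$

We write $\|\cdot\|$ for the norm, and $\|\cdot\|_T$ for the norm with the integral restricted to $t<T$. Let $h_a(x,t)$ be the probability that a walker from $a$ is alive at $x$ at time $t$.

**Lemma 2.** *Let $X,X'$ be independent, non-coalescing walkers, and let $\zeta$ be the first time either dies. Then*

$$u(X_{t\wedge\zeta},X'_{t\wedge\zeta})-\int_0^{t\wedge\zeta}D(X_{t'})\,\mathbf 1[X_{t'}=X'_{t'}]\,dt'$$

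*is a martingale. Consequently $\langle h_a,h_b\rangle=1-u(a,b)$, so that $\|h_a\|=1$ and $\|h_a-h_b\|^2=2u(a,b)$.*

Now start coalescing walkers from all nodes of $R$. Let $v_R(x,t)$ be the probability that some living walker is at $x$ at time $t$. Then $\|v_R\|^2$ is the expected weighted overlap of two independent genealogies of $R$. This overlap controls the tour.

**Lemma 3.** *Let $T\in(0,\infty]$. Suppose that $T=\infty$, or that $\|h_a\|_T^2\ge\frac12\max_{b,c\in R}u(b,c)$ for all $a\in R$. Then*

$$\mathbb E\,\mathrm{tour}(R)\le4\|v_R\|_T^2.$$

The main step is to bound the effect on $v_R$ of adding many walkers at once. We write $u(c,B)=\min_{b\in B}u(c,b)$.

**Lemma 4.** *Let $B,C\subseteq V$ be disjoint, with $B$ nonempty. Then*

$$\|v_{B\cup C}-v_B\|\le6\Big(\sum_{c\in C}u(c,B)\Big)^{1/2}.$$

The square root comes from symmetry. Add the walkers of $C$ in random order. Two copies of the $k$-th walker with different starting nodes overlap only if they meet each other before meeting anyone else. This has probability at most $1/k$, since a walker has only one first partner.

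Together, the lemmas show that one random order gives short tours in all the metrics $u$.

**Theorem 2.** *Let $R$ be the disjoint union of sets $R_0,\dots,R_J$ with $|R_0|=1$. Put $\ell_j=\sum_{c\in R_j}u(c,R_0\cup\dots\cup R_{j-1})$. Then for every $p$,*

$$\sqrt{\mathbb E\,\mathrm{tour}(R)}\le18\sum_{j=1}^J\sqrt{\ell_j}.$$

## 5 Limits of Universal Designs

One might hope to replace the average in Theorem 1 by $\mathrm{OPT}(r)$, or to remove $\chi$. Neither is possible for any universal design. In this section $\mu=1/2$.

**Theorem 3.** *For all integers $1\le K\le r$, there are arbitrarily large networks, each with a family of vectors $p$ satisfying $\chi\le2$, such that:*

*(a) for every $p$ in the family, $\mathrm{OPT}(k)\le1/\sqrt n$ for all $k>2K$, and*

$$\frac1r\sum_{k=1}^r\mathrm{OPT}(k)\le\frac{3\sqrt K}{r};$$

*(b) every universal design with sample size $r$ has standard error at least $\sqrt K/(140r)$ for some $p$ in the family.*

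Thus Theorem 1 is tight up to a constant at every error level between $1/r$ and $1/\sqrt r$. The network is a chain of followers, in which the topic places $K$ boundaries at unknown positions.

**Theorem 4.** *Let $M$ be a positive multiple of 4 and let $r=M^2/8$. There is a network with two vectors $p,p'$ such that $\frac1r\sum_{k\le r}\mathrm{OPT}(k)\le4r^{-3/4}$ for both, while every universal design with sample size $r$ has standard error at least $1/(27\sqrt r)$ for one of them.*

Here people are arranged in a grid. On one topic, opinions are determined by when a message arrives. On the other, they are determined by which stubborn intermediary relays it. The first topic calls for the columns and the second for the rows.

## References

Bartal, Y.; Charikar, M.; and Raz, D. 2001. Approximating min-sum $k$-clustering in metric spaces. In *STOC*.

Cesa-Bianchi, N.; Gentile, C.; Vitale, F.; and Zappella, G. 2013. Random spanning trees and the prediction of weighted graphs. *JMLR* 14.

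Cochran, W. G. 1946. Relative accuracy of systematic and stratified random samples for a certain class of populations. *Ann. Math. Statist.* 17.

DeVore, R. A., and Lorentz, G. G. 1993. *Constructive Approximation*. Springer.

Dudley, R. M. 1967. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1.

Fogaras, D., and Rácz, B. 2005. Scaling link-based similarity search. In *WWW*.

He, Z., and Owen, A. B. 2016. Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. B* 78.

Herbster, M.; Lever, G.; and Pontil, M. 2008. Online prediction on large diameter graphs. In *NIPS*.

Holley, R. A., and Liggett, T. M. 1975. Ergodic theorems for weakly interacting infinite systems and the voter model. *Ann. Probab.* 3.

Huang, W.; Li, L.; and Chen, W. 2017. Partitioned sampling of public opinions based on their social dynamics. In *AAAI*. arXiv:1510.05217.

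Jia, L.; Lin, G.; Noubir, G.; Rajaraman, R.; and Sundaram, R. 2005. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*.

Karthik C. S.; Lee, E.; Rabani, Y.; Schwiegelshohn, C.; and Zhou, S. 2026. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148.

Kusumoto, M.; Maehara, T.; and Kawarabayashi, K. 2014. Scalable similarity search for SimRank. In *SIGMOD*.

Mukerjee, R., and Sengupta, S. 1989. Optimal estimation of finite population total under a general correlated model. *Biometrika* 76.

Platzman, L. K., and Bartholdi, J. J. 1989. Spacefilling curves and the planar travelling salesman problem. *J. ACM* 36.

Stevens, D. L., and Olsen, A. R. 2004. Spatially balanced sampling of natural resources. *JASA* 99.

Tian, B., and Xiao, X. 2016. SLING: a near-optimal index structure for SimRank. In *SIGMOD*.

Vendeville, A.; Zhou, S.; and Guedj, B. 2024. Discord in the voter model for complex networks. *Phys. Rev. E* 109. arXiv:2203.02002.

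# Appendix

Section A.1 proves the basic properties of $u$. Sections A.2 and A.3 prove the tour bound, and Section A.4 derives the sampling guarantees. Section A.5 proves the lower bounds.

## A Mathematical Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Start coalescing walkers from all nodes. Then $u(i,j)$ is the probability that the walkers from $i$ and $j$ do not die at the same tick. Dying at the same tick is an equivalence relation, which gives the triangle inequality. Also $u(i,j)>0$ for $i\ne j$, because $p_i>0$. Walkers that die at the same tick die at the same node, so $d\le u$.

Now condition on one of the two walkers dying before they meet, and on their positions $x\ne y$ just before this death. The walker at $x$ is the one that dies with probability $\kappa_x/(\kappa_x+\kappa_y)$. The other then dies at $x$ with probability $Q_{yx}$. The opposite case is symmetric, so they die at the same node with conditional probability at most $\theta$. Hence $d\ge(1-\theta)u$. Note that $\theta<1$, since $Q_{yx}\le1-p_y$.

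Part (a) is immediate. For (b), a walker must reach $x$ before it can die there, so $Q_{yx}\le Q_{xx}\le1-Q_{xy}$. Thus $Q_{yx}+Q_{xy}\le1$, and

$$\theta\le\max_{x\ne y}\frac{\max(\kappa_x,\kappa_y)}{\kappa_x+\kappa_y}.$$

This gives (b). ∎

*Proof of Lemma 2.* Apply the generator of the pair $(X,X')$ to $u$. At $(x,y)$ with $x\ne y$, the result is zero, by conditioning on the first tick in the definition of $u$. At $(x,x)$, ticks occur at total rate $2\lambda_x$. A tick changes $u$ from 0 to 1 with probability $p_x$, and to $u(x,y)$ with probability $(1-p_x)W_{xy}$. The result there is $D(x)$. Dynkin's formula gives the martingale.

Start the walkers at $a$ and $b$ and let $t\to\infty$. We have $u(X_\zeta,X'_\zeta)=1$, and by independence the integral has expectation $\langle h_a,h_b\rangle$. Hence $1-\langle h_a,h_b\rangle=u(a,b)$. ∎

Optional stopping applies to this martingale, since $u$ is bounded and the integral is integrable. In particular, the distance $u$ between two walkers is a martingale until they meet or one dies.

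### A.2 Proof of Lemma 3

*Proof.* Let the simulation of Algorithm 1 run forever, which creates no further mergers. For the analysis, mark each tick of a walker at $x$ independently with probability $p_x$. For $a\in R$, let $X^a$ follow the walker whose list contains $a$, and kill $X^a$ at its first marked tick. Then $(X^a)_{a\in R}$ are the coalescing walkers of Section 2. Each is Markov in the filtration of the whole marked simulation.

**A cost for each stopping time.** Fix $a$ and a stopping time $\sigma$. If $X^a$ is alive at a node $y$ at time $\sigma$, define

$$H(x,t)=h_y(x,t-\sigma)\,\mathbf 1[t\ge\sigma].$$

Otherwise, including when $\sigma=\infty$, put $H=0$. Let

$$\delta=1-\langle h_a,H\rangle,\qquad g(x,t)=\mathbb P[X^a_t=x,\ t<\sigma].$$

The strong Markov property gives $h_a=g+\mathbb EH$. Since $\|h_a\|=1$ and $\|H\|\le1$, we obtain

$$\mathbb E\delta=\langle h_a,g\rangle,\qquad \delta\ge\tfrac12\|h_a-H\|^2. \tag{2}$$

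Let $\sigma_a^+$ be the first time at which the list of $a$ contains a member of $R$ after $a$. Define $\sigma_a^-$ likewise, with "before" in place of "after". These times are infinite if the event does not occur during the simulation. Let $\delta_a^\pm$ and $g_a^\pm$ be the quantities above for the stopping times $\sigma_a^\pm\wedge T$.

**Charging consecutive pairs.** Suppose $b$ immediately follows $a$ among the members of $R$. Every intermediate list is an interval of the final order. Hence $\sigma_a^+=\sigma_b^-$, and this common value $\sigma$ is the time at which $a$ and $b$ first share a list. We claim that

$$u(a,b)\le2\delta_a^++2\delta_b^-. \tag{3}$$

There are three cases.

1. One of $X^a,X^b$ is dead at time $\sigma\wedge T$, or this time is infinite. Then one of the two costs is 1, and $u(a,b)\le1$.
2. Both are alive and $\sigma\le T$. Then they are at the same node and have the same $H$. So $u(a,b)=\frac12\|h_a-h_b\|^2\le\|h_a-H\|^2+\|h_b-H\|^2$, and (2) applies.
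3. Both are alive and $T<\sigma$. Then both functions $H$ vanish before time $T$. By (2) and the hypothesis, $\delta_a^+\ge\frac12\|h_a\|_T^2\ge\frac14u(a,b)$. The same holds for $\delta_b^-$.

**Summing.** By (2) and (3),

$$\mathbb E\,\mathrm{tour}(R)\le2\sum_{a\in R}\langle h_a,\,g_a^++g_a^-\rangle.$$

At time $t$, all living $X^a$ at a given node belong to one list. Only the last member of $R$ in that list can have $\sigma_a^+>t$. Therefore $\sum_ag_a^+\le v_R\mathbf 1[t<T]$ pointwise, and the same holds for $\sum_ag_a^-$. Finally, $0\le h_a\le v_R$ pointwise. The right-hand side is thus at most $4\|v_R\|_T^2$. ∎

### A.3 Proofs of Lemma 4 and Theorem 2

*Proof of Lemma 4.* Let $K=|C|\ge1$ and $\ell=\sum_{c\in C}u(c,B)$. For each $c\in C$, fix a nearest node $b(c)\in B$. Let $c_1,\dots,c_K$ be a uniformly random ordering of $C$, and put

$$B_k=B\cup\{c_1,\dots,c_k\},\qquad\gamma_k=\mathbb E[v_{B_k}-v_{B_{k-1}}].$$

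Then $v_{B\cup C}-v_B=\sum_k\gamma_k$. We will prove that

$$\|\gamma_k\|^2\le\frac{2\ell}{K}\Big(\frac1{K-k+1}+\frac1k\Big). \tag{4}$$

The lemma follows from the triangle inequality, since

$$\sum_k\|\gamma_k\|\le\sqrt{2\ell/K}\cdot2\sum_{k\le K}k^{-1/2}\le4\sqrt{2\ell}\le6\sqrt\ell.$$

**Step 1: two copies of the new walker.** Call the coalescing walkers from $B_{k-1}$ the *background*. Let $X$ be a walker that starts uniformly in $C\setminus B_{k-1}$ and moves independently of the background. Let $\eta$ be the first time at which $X$ dies or shares a node with a living background walker. Making $X$ follow that walker after a meeting would produce the coalescing system from $B_k$. Hence

$$\gamma_k(x,t)=\mathbb P[X_t=x,\ t<\eta].$$

Given $B_{k-1}$ and the background, let $(X',\eta')$ be an independent copy of $(X,\eta)$, including its starting node. The walkers $X,X'$ do not coalesce with anything. Put $\sigma=\eta\wedge\eta'$. Conditioning on $B_{k-1}$ and the background, Jensen's inequality gives

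$$\|\gamma_k\|^2\le\mathbb EI,\qquad I=\int_0^\sigma D(X_t)\,\mathbf 1[X_t=X'_t]\,dt.$$

From now on we use the forward filtration of the joint Markov chain formed by the background, $X$ and $X'$.

**Step 2: the overlap after the first meeting.** Let $\tau$ be the first time $X$ and $X'$ share a node. Let $Y$ be the background walker that starts at $b(X_0)$. We claim that

$$\mathbb EI\le2\,\mathbb E[u(X_\tau,Y_\tau);\ \tau<\sigma]. \tag{5}$$

We have $I=0$ unless $\tau<\sigma$. On that event, condition on the history up to $\tau$. If $Y$ is already dead, then $u(X_\tau,Y_\tau)=1$, while the conditional mean of $I$ is at most $\|h_{X_\tau}\|^2=1$.

Otherwise, let $\sigma'$ be the minimum of $\sigma$ and the death time of $Y$. By Lemma 2, the part of $I$ up to $\sigma'$ has the same conditional mean as $u(X_{\sigma'},X'_{\sigma'})$. If $Y$ dies at time $\sigma'<\sigma$, then the rest of $I$ has mean at most $1-u(X_{\sigma'},X'_{\sigma'})$, given the history up to $\sigma'$. So the conditional mean of $I$ is at most that of

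$$\Phi=\begin{cases}1,&\text{if one of }X,X',Y\text{ dies at }\sigma',\\ u(X_{\sigma'},X'_{\sigma'}),&\text{otherwise.}\end{cases}$$

Almost surely at most one of these three independent walkers dies at $\sigma'$. In both cases,

$$\Phi\le u(X_{\sigma'},Y_{\sigma'})+u(X'_{\sigma'},Y_{\sigma'}).$$

Neither $X$ nor $X'$ meets $Y$ before $\sigma'$. By Lemma 2, each term on the right has conditional mean $u(X_\tau,Y_\tau)$. This proves (5).

**Step 3: symmetry.** The event $X_0=X'_0$ has probability $1/(K-k+1)$. Given this event, $\tau=0$ and $X_0$ is uniform in $C$. Its contribution to the expectation on the right of (5) is therefore $\frac{\ell}{K}\cdot\frac1{K-k+1}$.

Given $X_0\ne X'_0$, we may take the starting nodes to be $c_k$ and $c_{k+1}$. Up to time $\tau\wedge\sigma$, all walkers together evolve as the coalescing system from $B_{k+1}$. Work in that system, with $X$ starting at $c_k$ and $Y$ at $b(c_k)$.

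Let $\beta$ be the first time $X$ dies or meets another walker. For $j\in\{1,\dots,k+1\}\setminus\{k\}$, let $E_j$ be the event that $X$ meets the walker from $c_j$ at time $\beta$, and that this is also the first meeting of that walker. These $k$ events are disjoint. The event $\{\tau<\sigma\}$ corresponds to $E_{k+1}$, and on it $\tau=\beta$.

Exchanging the labels $c_j$ and $c_{k+1}$ preserves the law of the ordering, and changes none of $B_{k+1},X,Y,\beta$. Hence

$$\mathbb E[u(X_\beta,Y_\beta);E_{k+1}]\le\frac1k\,\mathbb E[u(X_\beta,Y_\beta);\ X_\beta\ne\dagger].$$

Stop the martingale $u(X_t,Y_t)$ at $\beta$ or at the death of $Y$, whichever comes first. On $\{X_\beta\ne\dagger\}$, the stopped value equals $u(X_\beta,Y_\beta)$, because both are 1 if $Y$ dies first. The last expectation is thus at most $\mathbb E\,u(c_k,b(c_k))=\ell/K$.

Adding the two contributions in (5) proves (4). ∎

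*Proof of Theorem 2.* Assume $|R|\ge2$. Write $R_0=\{o\}$ and $S=\sum_j\sqrt{\ell_j}$. From any $a\in R$, repeatedly move to a nearest node in an earlier layer. This shows $u(a,o)\le\sum_j\ell_j\le S^2$. Hence $\|h_a-h_o\|\le\sqrt2S$, and $R$ has diameter at most $2S^2$.

If $3S\ge1$, take $T=\infty$. Otherwise choose $T$ by continuity so that $\|h_o\|_T=3S$. In the latter case, $\|h_a\|_T\ge(3-\sqrt2)S\ge S$ for all $a\in R$. So the hypothesis of Lemma 3 holds in both cases, and $\|h_o\|_T\le3S$.

Since $v_{\{o\}}=h_o$, applying Lemma 4 to each layer gives

$$\|v_R\|_T\le3S+6\sum_j\sqrt{\ell_j}=9S.$$

Lemma 3 now gives $\mathbb E\,\mathrm{tour}(R)\le(18S)^2$. ∎

### A.4 Proofs of Theorem 1, Corollary 2 and Proposition 1

*Proof of Theorem 1.* Let $m=\lceil n/r\rceil\le2n/r$. If $m=1$, the variance is zero, so assume $m\ge2$. Form $R$ by including each node independently with probability $1/m$, independently of the simulation.

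Two nodes in the same block have at most $m-2$ nodes between them. They are therefore consecutive members of $R$ with probability at least $m^{-2}(1-1/m)^{m-2}\ge1/(em^2)$. By (1) and $d\le u$,

$$\mathrm{GEN}(r)^2\le\frac{2s^2}{n^2}\,em^2\,\mathbb E\,\mathrm{tour}(R)\le\frac{8es^2}{r^2}\,\mathbb E\,\mathrm{tour}(R). \tag{6}$$

Let $J=\lfloor\log_2r\rfloor$. For $0\le j\le J$, let $\mathcal P_j$ be an optimal $2^j$-proportional partition. Its groups have size at least $n/2^j$. In particular, $\mathcal P_0$ has the single group $V$. Put

$$\epsilon_j=\frac1n\sum_{G\in\mathcal P_j}\frac1{|G|}\sum_{a,b\in G}u(a,b).$$

Using $r_G\le2^j|G|/n$ and $u\le\chi d$ in (1), we obtain

$$s^2\epsilon_j\le\chi\,2^j\,\mathrm{OPT}(2^j)^2. \tag{7}$$

Let $C_j$ contain one uniformly random node from each group of $\mathcal P_j$, with all choices independent of everything else. Then $\sum_{a\in V}\mathbb E\,u(a,C_j)\le n\epsilon_j$.

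Consider $R^+=C_0\cup\dots\cup C_J\cup R$, with layers $C_0,\dots,C_J,R$. A repeated node is kept only in its first layer. Each node belongs to $C_{j+1}$ with probability at most $2^{j+1}/n$, and to $R$ with probability at most $r/n\le2^{J+1}/n$. The layer costs in Theorem 2 therefore satisfy

$$\mathbb E\ell_{j+1}\le2^{j+1}\epsilon_j\qquad(0\le j\le J).$$

The triangle inequality gives $\mathrm{tour}(R)\le\mathrm{tour}(R^+)$. Apply Theorem 2 conditionally on the layers, and then use Minkowski's inequality and (7):

$$s\sqrt{\mathbb E\,\mathrm{tour}(R)}\le18\sum_{j=0}^Js\sqrt{\mathbb E\ell_{j+1}}\le18\sqrt{2\chi}\sum_{j=0}^J2^j\,\mathrm{OPT}(2^j).$$

Since $\mathrm{OPT}$ is nonincreasing, the last sum is at most $2\sum_{k\le r}\mathrm{OPT}(k)$. Substituting in (6) gives the theorem with the constant $144\sqrt e<240$. ∎

*Proof of Corollary 2.* For each group $G$ of the given partition, put $\bar d_G=|G|^{-2}\sum_{a,b\in G}d(a,b)\le1$. By (1), $\sum_G(|G|/n)^2\bar d_G=\eta/k$. The Cauchy–Schwarz inequality gives

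$$\sum_G\frac{|G|}{n}\,\bar d_G\le\sqrt{\eta/k}\cdot\sqrt k=\sqrt\eta.$$

Choose a uniform representative of each group. Use three layers: one representative, the other representatives, and the remaining nodes of $R$. Then $\ell_1\le k$ and $\mathbb E\ell_2\le r\chi\sqrt\eta$. Theorem 2 gives $\mathbb E\,\mathrm{tour}(R)=O(k+r\chi\sqrt\eta)$, and (6) finishes the proof. ∎

*Proof of Proposition 1.* Only the proof of Lemma 3 changes. If $T\le T_0$, it applies as written. If $T>T_0$, repeat it with $T_0$ in place of $T$. Cases 1 and 2 are unaffected.

In Case 3, use $u(a,b)\le1$. This case requires $X^a$ to be alive at time $T_0$, which has probability at most $e^{-\kappa T_0}=\varepsilon/n$. Each $a$ starts at most one consecutive pair, so the bound on the expected tour increases by at most $\varepsilon$. By (6), the bound on the standard error increases by at most $s\sqrt{8e\varepsilon}/r\le3\sqrt\varepsilon/r$.

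Finally, there are at most $n$ walkers, each moving at rate at most $\max_x\lambda_x$. This bounds the expected number of moves. ∎

### A.5 Proofs of Theorems 3 and 4

Both proofs draw $p$ at random and use the following observation. Fix a set $\Omega$ of $N$ nodes and a partition with at most $r$ samples. Write $g=|G\cap\Omega|$, and call a group $G$ *crowded* if $g\ge r_GN/(2r)$. Crowded groups contain at least $N/2$ nodes of $\Omega$. Suppose that every crowded group satisfies $\sum_{i,j\in G}\mathbb E_p\,d(i,j)\ge\gamma g^2$. Then (1), with $s^2=1/4$, gives

$$\mathbb E_p\,\mathrm{SE}^2\ge\frac1{4n^2}\cdot\gamma\cdot\frac N{2r}\cdot\frac N2=\frac{\gamma N^2}{16rn^2}. \tag{8}$$

If this holds for every partition, then it holds for every universal design, because the design is independent of $p$. Some $p$ then attains the bound.

*Proof of Theorem 3.* Take any integer $L\ge16r^2$, and let $V=\{1,\dots,n\}$ with $n=(2K+1)L$. Node $i<n$ follows only $i+1$, and node $n$ follows itself. Put $\lambda_i=\varepsilon^i$ for a small $\varepsilon\le1/2$.

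For $t=1,\dots,K$, choose $x_t$ uniformly from the window $I_t=\{(2t-1)L+1,\dots,2tL\}$. Set $p_x=1/2$ at $x_1,\dots,x_K$ and at $n-1$. Set $p_x=\varepsilon$ elsewhere.

A walker visits each node $x<n$ at most once, so $Q_{yx}\le1/2$. A walker from $y<n$ must survive at $n-1$ to reach $n$, so $Q_{yn}\le1/2$. By Lemma 1, $\chi\le2$.

(a) Cut $V$ after each $x_t$. Every segment has at least $L$ nodes, so one sample per segment gives a $(2K+1)$-proportional partition. Let $i<j<n$ lie in one segment. As $\varepsilon\to0$, the walker from $i$ reaches $j$ alive before the first tick of $j$, with probability tending to one. Hence $d(i,j)\to0$. Pairs containing $n$ contribute at most $1/(2n)$ to (1).

For small enough $\varepsilon$, we therefore have $\mathrm{OPT}(k)\le1/\sqrt n\le1/r$ for all $k>2K$ and all choices of the $x_t$. Using $\mathrm{OPT}(k)\le1/(2\sqrt k)$ for the other terms,

$$\sum_{k\le r}\mathrm{OPT}(k)\le\sqrt{2K}+1\le3\sqrt K.$$

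(b) If $i\le x_t<j$, then $d(i,j)\ge1/2$. Indeed, the walker from $i$ dies at a node at most $x_t$ with probability at least $1/2$, while the walker from $j$ never does.

Let $\Omega=\bigcup_tI_t$, so that $N=KL\ge n/3$. Suppose $i<j$ lie in $\Omega$ and their ranks in $\Omega$ differ by $q$. The interval $[i,j)$ either contains a whole window or meets at most two windows. It thus contains some $x_t$ with probability at least $\min(1,q/(2L))$.

A crowded group has $g\ge N/(2r)\ge4$. For each of its $g$ members in $\Omega$, at most $g/2+1\le3g/4$ members are at rank distance less than $g/4$. So at least $g^2/4$ ordered pairs have rank distance at least $g/4\ge KL/(8r)$. Each such pair has $\mathbb E_p\,d(i,j)\ge K/(32r)$.

We may therefore take $\gamma=K/(128r)$ in (8). This gives $\mathbb E_p\,\mathrm{SE}^2\ge K/(18432r^2)\ge K/(140r)^2$. ∎

*Proof of Theorem 4.* The network has the following nodes.

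- Two *sources* of rate 1 follow themselves.
- A node $z$ of rate 1 follows both sources with equal weight.
- Each of $M$ *hubs* has rate $q$ and follows $z$.
- For each *cell* $(a,b)\in\{1,\dots,M\}^2$, there is a directed path of $q$ nodes of rate $q/b$. Its last node follows hub $a$.
- Each cell also has $L$ *voters* of rate $q$, who follow the first node of its path.

The vector $p$ equals 1 at the sources and $\varepsilon$ elsewhere. The vector $p'$ differs only by being 1 at the hubs. We take $q$ large and then $\varepsilon$ small. The estimates on pairs of voters below do not depend on $L$.

Under $p$, a walker from a voter in cell $(a,b)$ reaches its hub and then $z$ at times $b+o(1)$, with probability $1-o(1)$. It stays at $z$ for an exponential time of mean 1. Thus two voters with the same $b$ have $d=o(1)$. If their values of $b$ differ, the earlier walker leaves $z$ before the later one reaches its hub with probability at least $1-e^{-1}-o(1)$. They then choose different sources with probability $1/2-o(1)$. So $d\ge1/4$.

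Under $p'$, two voters with the same $a$ die at hub $a$ with probability $1-o(1)$, so $d=o(1)$. Voters with different $a$ have $d=1$.

Now take $L$ so large that the non-voters form a negligible fraction of $V$. Group the voters by $b$ under $p$, and by $a$ under $p'$. Add the non-voters to any one group, and take one sample per group. Both partitions are $2M$-proportional, and their standard errors can be made smaller than $1/r$. For both vectors, then,

$$\frac1r\sum_{k\le r}\mathrm{OPT}(k)\le\frac{\sqrt{2M}+1}{r}\le4r^{-3/4}.$$

Finally, choose $p$ or $p'$ with equal probability. Voters in different cells then have $\mathbb E_p\,d\ge1/8$. Let $\Omega$ be the set of voters, so that $N=M^2L\ge n/2$. A crowded group has $g\ge N/(2r)=4L$, and hence at least $3g^2/4$ ordered pairs of voters in different cells. Taking $\gamma=3/32$ in (8) gives

$$\mathbb E_p\,\mathrm{SE}^2\ge\frac{3}{2048r}\ge\frac1{27^2r}.\qquad∎$$
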